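# Sharp limits of shaping filters for the generalized first-order reset element

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shaping filter in the trigger path of a reset element can suppress nonlinear behavior at low frequencies while keeping the phase advantage near crossover. Hosseini, Kostić and HosseinNia gave conditions under which a filter of order $p$ makes the higher harmonics of the generalized first-order reset element decay at $40(p+1)$ dB/dec. This paper determines what stable rational filters of order at most $p$ can achieve for this element, in open loop and in steady state. Their slope is shown to be maximal, but every filter attaining it leaves the worst-case deviation from linearity under multi-sine inputs at 40 dB/dec. The exact trade-off between the two slopes is found, and explicit filters raise the second to $20(p+1)$ dB/dec. Next, a low band and a separated high band are fixed, and the unshaped describing function must be retained on the high band within a given tolerance. The least relative harmonic level on the low band is then of order $q^p$, whereas the earlier filters cannot improve on order $\varrho^{2p}$. Here $q<\varrho^2<1$ are explicit functions of the band edges. The least multi-sine deviation, approached by different filters, is $\varrho^{p+o(p)}$, whereas for the earlier filters it exceeds a positive constant at every order.

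## 1. Introduction

Reset elements offer less phase lag than linear filters with a similar gain characteristic. The idea goes back to Clegg (1958), and the generalized first-order reset element (GFORE) of Guo et al. (2009) is a common building block in motion control. Its benefit is described by the sinusoidal-input describing function (SIDF). Its unwanted harmonics are described by the higher-order SIDFs, or HOSIDFs (Saikumar et al., 2021).

Karbasizadeh et al. (2020) observed that the harmonics vanish wherever the trigger is in phase with the base linear state, and used this to confine the nonlinearity to a band. Related trigger filters were designed by Zhang and HosseinNia (2024) and Natu et al. (2026). The closest work is Hosseini, Kostić and HosseinNia (2026), abbreviated HKH. Their Theorem 1 gives $p$ equations on the coefficients of a bi-proper filter of order $p$ which imply a low-frequency HOSIDF slope of $40(p+1)$ dB/dec. Filters satisfying these equations are called *flat* below.

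That theorem concerns one sinusoid whose frequency tends to zero. It gives no bound over a band and no guarantee near crossover. Multi-sine inputs are examined in HKH by simulation, and the multi-sine model of Buitenhuis et al. (2020) assumes that one sinusoid determines the resets.

This paper makes three contributions, all for the open-loop element in steady state. First, the theorem of HKH is shown to be one endpoint of an exact trade-off between the HOSIDF slope and a multi-sine slope. Second, explicit minimum-phase filters are given that suppress the HOSIDFs over a whole band at the optimal exponential rate in $p$. Third, the optimal exponential rate is found for multi-sine inputs in a band, with no assumption on the number of resets. Table 1 compares the results with those of flat filters.

*Table 1. Performance at filter order $p$. The last two rows assume the high-band requirement (H) of Section 3. Different rows use different filters.*

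| | Every flat filter | Optimum |
|---|---|---|
| HOSIDF slope (dB/dec) | $40(p+1)$ | $40(p+1)$ |
| Multi-sine slope (dB/dec) | $40$ | $20(p+1)$ |
| Relative HOSIDF level on a band | $\ge \mathrm{const}\cdot\varrho^{2p}$ | $\Theta(q^p)$, with $q<\varrho^2$ |
| Multi-sine deviation on a band | $\ge\mathrm{const}>0$ | $\varrho^{p+o(p)}$ |

The tools are classical: Bessel polynomials, the Zolotarev functions behind Cauer's elliptic filters, contour integrals in the manner of Bode (1945), and the Bernstein–Walsh inequality.

Section 2 fixes the model, and Section 3 states the design theorems. Section 4 evaluates the bounds and applies them to the superposition law. Section 5 concludes, and the appendices contain the proofs of the theorems.

## 2. Preliminaries

### 2.1. Reset element

Time and output are scaled so that the corner frequency $\omega_r$ and the static gain equal one. A direct feedthrough affects none of the results and is omitted. The GFORE with input $u$ and output $y$ is

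$$
\dot y=-y+u,\qquad y(t^+)=\gamma\,y(t)\ \text{ when } e_r(t)=0,\qquad e_r=C_su, \tag{1}
$$

where $\gamma\in(-1,1)$ and one jump is made at each zero of $e_r$. Its base linear system is $R(s)=1/(1+s)$, with output $y_{\rm bl}$.

For $p\ge1$, let $\mathcal C_p$ be the set of filters $C_s=a/b$ such that:

- $a,b$ are coprime real polynomials with $\deg a\le\deg b\le p$;
- $b$ is Hurwitz and $a$ has no zero on the imaginary axis;
- $C_s$ is not a constant multiple of $R$.

The last condition excludes the filters that remove the reset action altogether. Throughout, $\Gamma(s)=(1+s)C_s(s)$.

The equations of HKH say that the coefficients of $s,s^3,\dots,s^{2p-1}$ in $(1+s)a(s)b(-s)$ vanish. A *flat filter of order $p$* satisfies these equations with $a,b$ coprime of degree $p$, $b$ Hurwitz and $a(0)\neq0$. The odd part of $(1+s)a(s)b(-s)$ is then a nonzero multiple of $s^{2p+1}$. Hence $a$ has no imaginary zero, and the filter belongs to $\mathcal C_p$.

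A *multi-sine* is a finite sum $u=\sum_iU_i\sin(\omega_it+\phi_i)$ with $\omega_i>0$. Take $e_r$ and $y_{\rm bl}$ in steady state. If $u\not\equiv0$, the zeros $t_i$ of $e_r$ are isolated. As in Kaczmarek et al. (2022), the deviation $\eta=y-y_{\rm bl}$ obeys

$$
\dot\eta=-\eta,\qquad \eta(t_i^+)=\gamma\eta(t_i)-(1-\gamma)y_{\rm bl}(t_i). \tag{2}
$$

If $|y_{\rm bl}(t_i)|\le M$ for all $i$, the interval $|\eta|\le\frac{1-\gamma}{1-|\gamma|}M$ is invariant. Differences of solutions decay at least as $e^{-t}$. Thus (2) has exactly one solution bounded on $\mathbb R$, and it lies in this interval. This solution is the steady state.

### 2.2. Describing functions

Let $\varphi=\arg C_s(j\omega)$. The SIDF $H_1$ and the HOSIDFs $H_n$, for odd $n\ge3$, satisfy (Karbasizadeh et al., 2020; HKH, Section 2.2)

$$
H_1=R(j\omega)-\frac{\Theta_\varphi}{1+j\omega},\qquad |H_n|=\frac{|\Theta_\varphi|}{|1+jn\omega|},\qquad \Theta_\varphi=-\frac{2j\omega\,\Omega\Upsilon}{\pi(1+\omega^2)}, \tag{3}
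$$

where

$$
\Upsilon=e^{j\varphi}(\omega\cos\varphi+\sin\varphi),\qquad \Omega=\frac{(1-\gamma)(1+e^{-\pi/\omega})}{1+\gamma e^{-\pi/\omega}}.
$$

Even harmonics vanish. The describing functions of the unshaped element, $C_s=1$, are denoted by $H_n^0$.

## 3. Shaping Filter Design for Reduction of HOSIDFs and Multi-Sine Deviation

### 3.1. Low-frequency slopes

**Definition 1.** The *multi-sine deviation* $\mathcal E(w)$ is the supremum of the steady-state $\|\eta\|_\infty$ over all multi-sines with $\omega_i\le w$ and $\sum_i|U_i|\le1$. The HOSIDF slope and the multi-sine slope, in dB/dec, are

$$
h_0=\lim_{\omega\to0}\frac{20\log|H_n(\omega)|}{\log\omega}\quad(n\ge3\text{ odd}),\qquad h_*=\lim_{w\to0}\frac{20\log\mathcal E(w)}{\log w}.
$$

Two lemmas express these quantities through the filter. Separating even and odd parts gives unique real polynomials $P,Q$ with

$$
N(s):=a(s)b(-s)=P(-s^2)+(1-s)Q(-s^2),\qquad \deg P\le p,\quad\deg Q\le p-1. \tag{4}
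$$

In frequency responses, $P$ and $Q$ are evaluated at $x=\omega^2$.

**Lemma 1.** *Let $C_s\in\mathcal C_p$ and $\omega>0$. Then, for odd $n\ge3$,*

$$
H_1-R=F\,(H_1^0-R),\qquad |H_n|=|F|\,|H_n^0|,\qquad F=\frac{P}{P+(1+j\omega)Q}, \tag{5}
$$

*and*

$$
\operatorname{Im}\Gamma(j\omega)=\frac{\omega P}{|b(j\omega)|^2},\qquad \frac{|\operatorname{Im}\Gamma(j\omega)|}{|\Gamma(j\omega)|}=\frac{\omega|F|}{\sqrt{1+\omega^2}},\qquad |\sin\varphi|=\frac{\omega|1-F|}{\sqrt{1+\omega^2}}. \tag{6}
$$

*Moreover $P\not\equiv0$. If $\ell$ is the order of vanishing of $P$ at zero, then $h_0=40(\ell+1)$, and $C_s$ is flat of order $p$ if and only if $\ell=p$.*

**Proof.** At $s=j\omega$ we have $N=P+Q-j\omega Q$ and $e^{j\varphi}=N/|N|$. Hence $\omega\cos\varphi+\sin\varphi=\omega P/|N|$, and $\Upsilon/\omega=P/\overline N=F$. The unshaped element has $\Upsilon=\omega$, so (3) gives (5).

The identities (6) follow from $\Gamma=(1+j\omega)N/|b|^2$ and $1-F=(1+j\omega)Q/\overline N$.

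If $P\equiv0$, then $\Gamma$ is even. Since it is stable and $O(s)$ at infinity, it is constant, which is excluded. As $|H_n^0|\sim\mathrm{const}\cdot\omega^2$ and $N(0)\ne0$, we get $h_0=40(\ell+1)$.

Finally, the odd part of $(1+s)N(s)$ is $sP(-s^2)$, and $\deg P=p$ exactly when $\deg a=\deg b=p$. This proves the last claim. ∎

The response to one sinusoid thus depends only on the phase of $C_s$. For a multi-sine, the gain matters as well.

**Lemma 2.** *For $C_s\in\mathcal C_p$ and $w>0$, put*

$$
\Delta(w)=\min_{\lambda\in\mathbb R}\ \max_{0\le\omega\le w}|R(j\omega)-\lambda C_s(j\omega)|.
$$

*Then*

$$
\frac{1-\gamma}{1+|\gamma|}\,\Delta(w)\le\mathcal E(w)\le\frac{1-\gamma}{1-|\gamma|}\,\Delta(w). \tag{7}
$$

*In particular, $\mathcal E=\Delta$ when $\gamma=0$. If $\Gamma(s)-\Gamma(0)$ vanishes to order $m$ at zero, then $h_*=20m$.*

**Proof.** At a reset instant, $y_{\rm bl}=y_{\rm bl}-\lambda e_r$ for every $\lambda$. Hence $|y_{\rm bl}(t_i)|\le\Delta$ for the inputs of Definition 1, and the invariant interval of (2) gives the upper bound.

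For the lower bound, let $\mathcal K\subset\mathbb R^2$ be the set of pairs $(X,Y)=(e_r(0),y_{\rm bl}(0))$ produced by these inputs. It is bounded, convex and symmetric. Also $\sup_{\mathcal K}X>0$, and for each $\lambda$,

$$
\sup_{\mathcal K}(Y-\lambda X)=\max_{0\le\omega\le w}|R-\lambda C_s|>0.
$$

So $\mathcal K$ lies in no line, and the origin is an interior point.

Let $M=\sup\{Y:(0,Y)\in\mathcal K\}$. A supporting line at $(0,M)$ cannot be vertical. Thus $Y-\lambda X\le M$ on $\mathcal K$ for some $\lambda$, and so $M\ge\Delta$. For an input producing $(0,Y)$, the jump rule (2) at $t=0$ gives $(1+|\gamma|)\|\eta\|_\infty\ge(1-\gamma)|Y|$. This proves (7).

For the slope, scale $C_s$ so that $\Gamma(0)=1$, and note that $R-\lambda C_s=R(1-\lambda\Gamma)$. Taking $\lambda=1$ gives $\Delta(w)=O(w^m)$. For the minimizing $\lambda$, the frequency $0$ shows that $\lambda\to1$ as $w\to0$. The frequencies $0$ and $w$ together give $|\lambda||\Gamma(jw)-1|\le2\sqrt{1+w^2}\,\Delta(w)$. Hence $\Delta(w)$ has exact order $w^m$. ∎

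The first theorem uses the monic reverse Bessel polynomials, defined by $\theta_0=1$, $\theta_1=s+1$ and $\theta_n=(2n-1)\theta_{n-1}+s^2\theta_{n-2}$.

**Theorem 1.** *Let $p\ge1$.*

*(a) Every $C_s\in\mathcal C_p$ satisfies*

$$
h_0\le40(p+1),\qquad h_*\le20(p+1),\qquad h_0+h_*\le40(p+2). \tag{8}
$$

*If $h_*/20$ is odd, then $h_0=h_*+20$.*

*(b) The equality $h_0=40(p+1)$ holds exactly for the flat filters of order $p$. All of them have $h_*=40$.*

*(c) Let $2\le m\le p+1$ and $r=p+1-m$. Put $b(s)=\tau^p\theta_p(s/\tau)$, $d(s)=\tau^r\theta_r(s/\tau)$ and*

$$
C_s(s)=\frac{b(s)+\kappa s^md(s)}{(1+s)\,b(s)},\qquad \kappa=(-1)^{m+1}\frac{b(-1)}{d(-1)}. \tag{9}
$$

*For all small $\tau>0$, this filter belongs to $\mathcal C_p$, is bi-proper and minimum-phase, and has $h_*=20m$. If $m$ is even, then $h_0+h_*=40(p+2)$. Moreover, $\sup_\omega|C_s(j\omega)-1|=O(\tau)$.*

**Proof.** See Appendix A.

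The filters (9) therefore realize every undominated pair $(h_0,h_*)$. The case $m=2$ solves the equations of HKH in closed form.

As an example, $p=3$, $m=4$ and $\tau=1/5$ give

$$
C_s(s)=\frac{7s^3+18s^2+12s+3}{25s^3+30s^2+15s+3},\qquad \Gamma(s)=1+\frac{7s^4}{25s^3+30s^2+15s+3}.
$$

Here $(h_0,h_*)=(120,80)$. Every flat filter of order three has $(160,40)$.

### 3.2. HOSIDFs over a band

A slope does not say where the attenuation begins. We therefore fix band edges $0<\omega_L<\omega_H$ and tolerances $\varepsilon,\delta\in(0,1)$, and consider two requirements:

$$
|H_n|\le\varepsilon|H_n^0|\quad\text{for }0<\omega\le\omega_L\text{ and all odd }n\ge3, \tag{L}
$$

$$
|H_1-H_1^0|\le\delta\,|H_1^0-R|\quad\text{for }\omega\ge\omega_H. \tag{H}
$$

Requirement (H) retains the reset contribution to the first harmonic, which is the source of the phase advantage. By Lemma 1, (L) and (H) mean $|F|\le\varepsilon$ and $|1-F|\le\delta$ on the respective bands.

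Put

$$
k=\frac{\omega_L}{\omega_H},\quad k'=\sqrt{1-k^2},\quad \varrho=\frac{k}{1+k'},\quad q=e^{-\pi K(k')/K(k)},\quad \beta=\sqrt{\frac{1+\omega_H^2}{1+\omega_L^2}},
$$

where $K$ is the complete elliptic integral of the first kind. Thus $q$ is the nome of the modulus $k$. Let $k_n$ be the modulus with nome $q^n$.

Landen's transformation gives $k_2=\varrho^2$. The ratio $k/\sqrt q$ decreases from 4 to 1 as $k$ runs through $(0,1)$ (Anderson et al., 1997, Chapter 5). Consequently $k_n/q^{n/2}$ increases with $n$, and

$$
q^{n/2}<k_n<4q^{n/2},\qquad k\,k_{2p-1}<4k_{2p},\qquad q<\varrho^2<4q. \tag{10}
$$

The Chebyshev polynomials satisfy $T_n(1/k)=(\varrho^{-n}+\varrho^n)/2$.

For the design, let $v_i=\operatorname{sn}\big(2iK(k)/(2p-1),k\big)$ and set

$$
P(x)=x\prod_{i=1}^{p-1}(x-\omega_L^2v_i^2),\qquad Q(x)=g\prod_{i=1}^{p-1}\Big(1-\frac{v_i^2x}{\omega_H^2}\Big), \tag{11}
$$

with $g>0$ determined by $P(\omega_L^2)=\frac{\varepsilon}{1+\varepsilon}\sqrt{1+\omega_L^2}\,Q(\omega_L^2)$.

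**Theorem 2.** *Let $p\ge1$.*

*(a) With the choice (11), the polynomial $N$ in (4) factors as $a(s)b(-s)$, where $a,b$ are coprime Hurwitz polynomials of degree $p$. The filter $a/b$ satisfies (L) and (H) whenever*

$$
\frac{\varepsilon\delta}{(1+\varepsilon)(1+\delta)}\ge\beta\,k\,k_{2p-1}. \tag{12}
$$

*(b) If any filter in $\mathcal C_p$ satisfies (L) and (H), then*

$$
\frac{\varepsilon\delta}{(1-\varepsilon)(1-\delta)}\ge\beta\,k_{2p}. \tag{13}
$$

*(c) If a flat filter of order $p$ satisfies (L) and (H), then*

$$
\frac{\varepsilon\delta}{(1-\varepsilon)(1-\delta)}\ge\frac{\beta}{T_{2p}(1/k)}\ge\beta\varrho^{2p}. \tag{14}
$$

**Proof.** See Appendix B.

By (10), the right sides of (12) and (13) differ by a factor below four, for all orders and band edges. For fixed bands and $\delta$, the least $\varepsilon$ is therefore $\Theta(q^p)$. The advantage over every flat filter is at least a constant times $(\varrho^2/q)^p$. For $k=1/2$, this amounts to about 12 dB for each added order.

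### 3.3. Multi-sine inputs over a band

Let $c=(1-\delta)\,\omega_H/\sqrt{1+\omega_H^2}$.

**Theorem 3.** *Fix $0<\omega_L<\omega_H$ and $\delta\in(0,1)$. Let $\Delta_p$ and $\mathcal E_p$ be the infima of $\Delta(\omega_L)$ and $\mathcal E(\omega_L)$ over the filters in $\mathcal C_p$ that satisfy (H).*

*(a) For $p\ge3$ and $n=\lfloor(p-1)/2\rfloor$,*

$$
\Delta_p\le\frac{1}{\delta\sqrt{1+\omega_H^2}\;T_{2n}(1/k)}. \tag{15}
$$

*Every larger bound is met by a bi-proper filter of the form*

$$
C_s(s)=R(s)+A\,T_n\!\left(1+\frac{2(\omega_0^2-\omega_L^2)\,s^2}{\omega_L^2\,(s^2+\xi s+\omega_0^2)}\right), \tag{16}
$$

*with $A,\xi>0$ and $\omega_L<\omega_0<\omega_H$.*

*(b) For all $p\ge1$ and $0<\nu\le1/2$,*

$$
\sqrt{1+\omega_L^2}\;\Delta_p\ge c\,e^{-3/\nu}\varrho^{(p+1)\sec^2(\pi\nu/2)}. \tag{17}
$$

*Consequently, $\lim_{p\to\infty}\mathcal E_p^{1/p}=\varrho$.*

*(c) Every flat filter that satisfies (H), of whatever order, has*

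$$
\sqrt{1+\omega_L^2}\;\Delta(\omega_L)\ge1-e^{-c\varrho^2/\pi}. \tag{18}
$$

**Proof.** See Appendix C.

**Remark 1.** The filters (16) approach the bound through lightly damped repeated poles between the bands, and they are not claimed to be minimum-phase. Neither (L) nor (H) constrains that interval. Sensitivity to noise and to coefficient errors is not analyzed here.

## 4. Comparison of the Designs and Superposition Law Assessment

Take $\omega_L=1/2$, $\omega_H=1$, $\delta=0.01$ and $\gamma=0$. Then $q\approx0.017972$, $\varrho^2\approx0.071797$ and $\beta\approx1.2649$. Table 2 evaluates (12), (14), (15) and (18).

*Table 2. Proved bounds under requirement (H).*

| Quantity | Order | Every flat filter | Achieved by (11) or (16) |
|---|---|---|---|
| $\varepsilon$ | 4 | $\ge6.6\times10^{-3}$ | $\le2.0\times10^{-4}$ |
| $\varepsilon$ | 6 | $\ge3.4\times10^{-5}$ | $\le6.5\times10^{-8}$ |
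| $\mathcal E(\omega_L)$ | 9 | $\ge1.4\times10^{-2}$ | $\le3.8\times10^{-3}$ |
| $\mathcal E(\omega_L)$ | 11 | $\ge1.4\times10^{-2}$ | $\le2.7\times10^{-4}$ |

The superposition test of HKH compares the response $y$ to a multi-sine with the sum of the responses $y_i$ to its components. The linear parts cancel, and the element is homogeneous. For frequencies up to $w$, it follows that

$$
\Big\|y-\sum_iy_i\Big\|_\infty=\Big\|\eta-\sum_i\eta_i\Big\|_\infty\le2\,\mathcal E(w)\sum_i|U_i|.
$$

By Theorem 3, superposition can thus be enforced on the whole low band, up to an exponentially small error, while (H) holds.

For a flat filter and one unit sinusoid, (6) gives $|y_{\rm bl}|=\omega|F|/(1+\omega^2)=O(\omega^3)$ at the resets. Hence $\sum_i\|\eta_i\|_\infty=O(w^3)$ when $\sum_i|U_i|\le1$, while $\mathcal E(w)$ has exact order $w^2$. The worst-case superposition error of a flat filter therefore has exact order $w^2$, for every $p$.

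This is consistent with the improvement seen in the simulations of HKH. For their three filters, the coefficient of $s^2$ in $\Gamma$ is about $6$, $0.96$ and $0.51$, so the constant falls although the slope does not change.

## 5. Conclusion

Flat filters maximize the HOSIDF slope of the GFORE, and doing so fixes the multi-sine slope at 40 dB/dec. When the reset action must be retained on a high band, the optimal low-band rates per filter order are $q$ for the HOSIDFs and $\varrho$ for multi-sines. Flat filters miss the first rate, and their multi-sine deviation cannot tend to zero. These results concern the open-loop element in steady state. Closed-loop behavior and experimental performance remain to be studied.

## Appendix A. Proof of Theorem 1

**(a)** Let $\ell$ and $m$ be as in Lemmas 1 and 2. Then $\ell\le\deg P\le p$. Also $m\le p+1$, because $(1+s)a-\Gamma(0)b$ is a nonzero polynomial of degree at most $p+1$. By (6), the odd part of $\Gamma$ vanishes to order exactly $2\ell+1$. If $m$ is odd, this gives $m=2\ell+1$, that is, $h_0=h_*+20$.

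Put $\mu=\lfloor(m-1)/2\rfloor$. For $1\le i\le\mu$, the function $(\Gamma(s)-\Gamma(0))/s^{2i+1}$ is analytic in the closed right half-plane and is $O(|s|^{-2})$ at infinity. Its integral along the imaginary axis is therefore zero. Taking the real part of the integrand at $s=j\omega$ and using (6) gives

$$
\int_0^\infty\frac{P(\omega^2)\,\omega^{-2i}}{|b(j\omega)|^2}\,d\omega=0,\qquad i=1,\dots,\mu. \tag{19}
$$

Write $P=x^\ell\tilde P$, and suppose that $\deg\tilde P<\mu$. Then $x^{-\mu}\tilde P(x)$ is a linear combination of $x^{-1},\dots,x^{-\mu}$. By (19),

$$
\int_0^\infty\frac{\omega^{2(\ell-\mu)}\tilde P(\omega^2)^2}{|b(j\omega)|^2}\,d\omega=0,
$$

which is impossible. Hence $\ell+\mu\le p$, and

$$
h_0+h_*\le40(\ell+1)+20(2\mu+2)\le40(p+2).
$$

**(b)** The first claim follows from Lemma 1. For a flat filter, (8) gives $h_*\le40$. Since $\ell\ge1$, we have $\Gamma'(0)=0$, and so $h_*\ge40$.

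**(c)** Two classical facts are used (Grosswald, 1978): $\theta_n$ is Hurwitz, and the odd part of $\theta_n(s)e^{-s}$ is $O(s^{2n+1})$.

The choice of $\kappa$ makes $b+\kappa s^md$ vanish at $-1$, and $\kappa=1+O(\tau)$. Thus $a=(b+\kappa s^md)/(1+s)$ is a polynomial of degree $p$. With $s=\tau z$,

$$
\tau^{-p}(b+\kappa s^md)=\theta_p(z)+\kappa\tau z^m\theta_r(z).
$$

As $\tau\to0$, $p$ zeros of this polynomial tend to those of $\theta_p$. The remaining zero is $z=-1/\tau$. Hence $a$ is Hurwitz for small $\tau$. Since $\Gamma=1+\kappa s^md/b$ and $d(0)\ne0$, the filter lies in $\mathcal C_p$ and has $h_*=20m$.

The odd part of $\theta_r/\theta_p=(\theta_re^{-s})/(\theta_pe^{-s})$ is $O(s^{2r+1})$. For even $m$, this gives $2\ell+1\ge m+2r+1=2p+3-m$. Hence $h_0+h_*\ge40(p+2)$, and (8) gives equality.

Finally, let $V(z)=z^{m-1}\theta_r(z)/\theta_p(z)$. It is stable with $V(\infty)=1$, so $z(V(z)-1)$ is bounded on the imaginary axis. On that axis,

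$$
C_s(s)-1=\frac{(\kappa-1)s+\kappa\tau\,z(V(z)-1)}{1+s}=O(\tau)
$$

uniformly. ∎

## Appendix B. Proof of Theorem 2

Zolotarev's theorem is used in the following form (Zolotarev, 1877; Akhiezer, 1990, Chapter 9). Every real rational function $f$ of degree at most $n$ satisfies, for real $v$,

$$
\sup_{|v|\le1}|f(v)|\ge k_n\inf_{|v|\ge1/k}|f(v)|. \tag{20}
$$

For $n=2p-1$, equality holds for

$$
Z(v)=v\prod_{i=1}^{p-1}\frac{v^2-v_i^2}{1-k^2v_i^2v^2},
$$

and the supremum is attained at $v=1$.

Put

$$
W=\frac{|F|}{|1-F|}=\frac{|P|}{\sqrt{1+\omega^2}\,|Q|}.
$$

**(a)** The factorization below is analogous to the splitting of an elliptic filter into two all-pass sections (Gazsi, 1985).

The number $N(j\omega)=P+Q-j\omega Q$ is real only if $\omega=0$ or $Q(\omega^2)=0$. In the first case it equals $g>0$. In the second case it equals $P(\omega^2)>0$, because $0<v_i<1$ places all zeros of $Q$ to the right of those of $P$. Thus $N(j\omega)$ avoids $(-\infty,0]$.

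Since $N(j\omega)\sim\omega^{2p}$ as $\omega\to\pm\infty$, its net change of argument is zero. So $N$ has $p$ zeros in each open half-plane. Assigning the left ones to $a(s)$ and the right ones to $b(-s)$ gives real Hurwitz polynomials $a,b$. A common zero $s_0$ would give $N(s_0)=N(-s_0)=0$ with $s_0\ne0$. Then $P$ and $Q$ would both vanish at $-s_0^2$, which is impossible.

By (11) and the choice of $g$,

$$
W(\omega)=\frac{\varepsilon}{1+\varepsilon}\cdot\frac{|Z(\omega/\omega_L)|}{Z(1)}\cdot\frac{\omega/\sqrt{1+\omega^2}}{\omega_L/\sqrt{1+\omega_L^2}}.
$$

The last factor is increasing, and equals $1$ at $\omega_L$ and $1/(\beta k)$ at $\omega_H$. Hence $W\le\varepsilon/(1+\varepsilon)$ on the low band. On the high band, (12) gives

$$
W\ge\frac{\varepsilon}{(1+\varepsilon)\beta k\,k_{2p-1}}\ge\frac{1+\delta}{\delta}.
$$

Now $|F|\le W(1+|F|)$ gives (L), and $|1-F|\le(1+|1-F|)/W$ gives (H).

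**(b)** Requirements (L) and (H) imply

$$
\Big|\frac PQ\Big|\le\frac{\varepsilon\sqrt{1+\omega_L^2}}{1-\varepsilon}\quad(|\omega|\le\omega_L),\qquad \Big|\frac PQ\Big|\ge\frac{(1-\delta)\sqrt{1+\omega_H^2}}{\delta}\quad(|\omega|\ge\omega_H). \tag{21}
$$

As a function of $v=\omega/\omega_L$, the ratio $P/Q$ has degree at most $2p$. Thus (20) gives (13).

**(c)** For a flat filter, $P$ is a multiple of $x^p$. So $Q/P$ is a polynomial of degree at most $2p$ in $\omega_H/\omega$. By Chebyshev's extremal property, its modulus at the point $1/k$ is at most $T_{2p}(1/k)$ times its maximum modulus on $[-1,1]$. That point corresponds to $\omega=\omega_L$, so (21) gives (14). ∎

## Appendix C. Proof of Theorem 3

**(a)** Let $A_1$ exceed the right side of (15). Choose $A<A_1$ and $\omega_0\in(\omega_L,\omega_H)$ such that

$$
A\,\delta\sqrt{1+\omega_H^2}\;T_{2n}(\omega_0/\omega_L)>1.
$$

Write (16) as $R+G$, and first take $\xi=0$. The argument of $T_n$ is then real at $s=j\omega$. It lies in $[-1,1]$ on the low band, and is at least $2\omega_0^2/\omega_L^2-1$ on the high band. Hence $|G|\le A$ on the low band, and $G\ge AT_{2n}(\omega_0/\omega_L)$ on the high band.

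On the high band we also have $|C_s|\ge G$ and $|\operatorname{Im}C_s|=\omega/(1+\omega^2)$. By (6),

$$
|1-F|\le\frac1{\sqrt{1+\omega_H^2}\;A\,T_{2n}(\omega_0/\omega_L)}<\delta.
$$

As $\xi\to0$, $G$ converges uniformly on both bands. For small $\xi>0$, the filter is therefore stable and bi-proper, has order at most $2n+1$, satisfies (H) with a margin, and has $\Delta(\omega_L)\le\max_{[0,\omega_L]}|G|<A_1$.

An imaginary zero of $C_s$ requires $(1+j\omega)G(j\omega)=-1$. The function $(1+s)G/A$ does not depend on $A$. It has poles, all in the left half-plane, so it is not even and is real at only finitely many frequencies. An arbitrarily small change of $A$ thus removes any imaginary zero, and then $C_s\in\mathcal C_p$.

**Setup for (b) and (c).** Let $C_s\in\mathcal C_p$ satisfy (H), and put $\chi=\sqrt{1+\omega_L^2}\,\Delta(\omega_L)$. Both claimed lower bounds are below one, so assume $\chi<1$. The minimizing $\lambda$ is then nonzero. Absorb it into $C_s$, which does not change $F$. Using (6), we obtain

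$$
|\Gamma(j\omega)-1|\le\chi\quad(|\omega|\le\omega_L),\qquad \frac{|\operatorname{Im}\Gamma(j\omega)|}{|\Gamma(j\omega)|}\ge c\quad(\omega\ge\omega_H). \tag{22}
$$

Let $\Sigma=\{\zeta=\alpha+j\vartheta:\ \alpha>0,\ 0<\vartheta<\pi/2\}$. For $w>0$, the map $s=w\sinh\zeta$ takes $\Sigma$ onto the first quadrant. The bottom edge goes to the positive real axis, the left edge to $s=jw\sin\vartheta$, and the top edge to $s=jw\cosh\alpha$.

In both uses of Cauchy's theorem below, the integrand decays exponentially. Its only boundary singularities are finitely many logarithmic ones, which are integrable.

**(b)** Put $D=\Gamma-1$. On the high band, (22) shows that $D(j\omega)$ stays in the open upper or the open lower half-plane. It also gives $|D|\ge|\operatorname{Im}(D\overline\Gamma)|/|\Gamma|\ge c$ there.

*Step 1: a phase bound.* Write $D=\pm D_oB$. Here $B$ is the all-pass factor containing the zeros in the open right half-plane, and $D_o$ is positive on the positive real axis. Take $\log D_o$ real on that axis, and put $\psi(\omega)=\operatorname{Im}\log D_o(j\omega)$.

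Since $D_o=O(s)$ at infinity, $\psi(\infty)\le\pi/2$. On the high band, $\arg D$ changes by at most $\pi$, and $\arg B(j\omega)$ is nonincreasing. Hence

$$
\psi(\omega)=\psi(\infty)-[\arg D]_\omega^\infty+[\arg B]_\omega^\infty\le\frac{3\pi}2\qquad(\omega\ge\omega_H).
$$

*Step 2: a lower bound for a mean of $\log|D|$.* Let $\Phi(\zeta)=\tanh(\nu\zeta)$ and $t_\nu=\tan(\pi\nu/2)$. The function $\Phi$ is real on the bottom edge and equals $j\tan(\nu\vartheta)$ on the left edge. On the top edge,

$$
\Phi=\frac{\sinh2\nu\alpha+j\sin\pi\nu}{\cosh2\nu\alpha+\cos\pi\nu}.
$$

As $\alpha$ increases, $\operatorname{Re}\Phi$ increases from $0$ to $1$, and $\operatorname{Im}\Phi$ decreases from $t_\nu$ to $0$.

Take the imaginary part of $\oint_{\partial\Sigma}\log D_o(\omega_H\sinh\zeta)\,d\Phi=0$. The bottom edge contributes nothing, and $|D_o|=|D|$ on the imaginary axis. Therefore

$$
\begin{aligned}
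J&:=\int_0^{\pi/2}\log|D(j\omega_H\sin\vartheta)|\,d\tan(\nu\vartheta)\\
&=\int_{\rm top}\log|D|\,d(-\operatorname{Im}\Phi)-\int_{\rm top}\psi\,d\operatorname{Re}\Phi\ \ge\ t_\nu\log c-\frac{3\pi}2 .
\end{aligned} \tag{23}
$$

*Step 3: an upper bound for the same mean.* Let $g_L$ and $g_H$ be the Green functions of the complements of $I_L=j[-\omega_L,\omega_L]$ and $I_H=j[-\omega_H,\omega_H]$ in the Riemann sphere (see Ransford, 1995).

Counting multiplicity and infinity, $D$ has at most $p+1$ poles $z_i$, none on $I_H$. The maximum principle and (22) give the Bernstein–Walsh bound

$$
\log|D(s)|\le\log\chi+\sum_ig_L(s,z_i).
$$

For $z\notin I_H$, define

$$
U(z)=\frac1\pi\int_{-\pi/2}^{\pi/2}g_L(j\omega_H\sin\vartheta,z)\,d\vartheta.
$$

The measure $d\vartheta/\pi$ is harmonic measure on $I_H$ at infinity. The function $g_L(\cdot,z)-g_H(\cdot,z)$ is harmonic off $I_H$, with boundary values $g_L(\cdot,z)$. By the symmetry of Green functions,

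$$
U(z)=g_L(z,\infty)-g_H(z,\infty),
$$

understood as a limit at $z=\infty$. This function of $z$ is harmonic off $I_H$, including at infinity. Its boundary values are at most $g_L(j\omega_H,\infty)=\log(1/\varrho)$. Hence $U\le\log(1/\varrho)$.

The poles are symmetric under conjugation, $g_L\ge0$, and $d\tan(\nu\vartheta)\le\nu\sec^2(\pi\nu/2)\,d\vartheta$. It follows that

$$
J\le t_\nu\log\chi+\frac{\pi\nu}2\sec^2\Big(\frac{\pi\nu}2\Big)(p+1)\log\frac1\varrho. \tag{24}
$$

Combining (23) and (24) and dividing by $t_\nu\ge\pi\nu/2$ proves (17).

With $\nu=\frac12p^{-1/3}$, (17) gives $\Delta_p\ge\varrho^pe^{-O(p^{1/3})}$. By (15), $\Delta_p=O(\varrho^p)$. The limit for $\mathcal E_p$ now follows from (7).

**(c)** For a flat filter, (6) gives a sign $\sigma=\pm1$ with $\sigma\operatorname{Im}\Gamma(j\omega)>0$ for all $\omega>0$. In the right half-plane, $\Gamma=\Gamma_\infty s+O(1)$ with $\Gamma_\infty\ne0$, so $\sigma\Gamma_\infty>0$.

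Thus $\sigma\operatorname{Im}\Gamma$ is harmonic and bounded below in the first quadrant, and nonnegative on its edges. By the minimum principle it is positive inside. Hence $f(\zeta)=\log\Gamma(\omega_L\sinh\zeta)$ has an analytic branch on $\Sigma$ with $0\le\sigma\operatorname{Im}f\le\pi$.

On the left edge, (22) shows that this is the principal branch and that $|f|\le-\log(1-\chi)$. Cauchy's theorem for $f(\zeta)e^{-2\zeta}$ gives

$$
\int_0^\infty\big(f(\alpha)+f(\alpha+j\pi/2)\big)e^{-2\alpha}\,d\alpha=j\int_0^{\pi/2}f(j\vartheta)e^{-2j\vartheta}\,d\vartheta.
$$

Apply $\sigma\operatorname{Im}$ to both sides. Both terms of the left integrand become nonnegative. The high band is the part of the top edge where $e^{-\alpha}\le\varrho$, and there $\sigma\operatorname{Im}f\ge|\sin\operatorname{Im}f|\ge c$ by (22). Therefore

$$
\frac{c\varrho^2}2\le-\frac\pi2\log(1-\chi),
$$

which is (18). ∎
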